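\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\snd}{\mathrm{sound}}

\title{Patient Softmax Agents With the Ability to Self-Improve\\ Can Stay Aligned Forever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
T\v{e}tek, Sklenka and Gaven\v{c}iak showed that the loss of a bounded-rational, self-modifying agent can grow exponentially in time, and asked for agent models that admit long-term guarantees. We prove a guarantee with no time limit for softmax agents that anticipate the errors of their successors and can change their own temperature. The agents discount the future, receive no outside correction, and have a utility function that does not mention self-modification.

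We make four assumptions. At every temperature, a proposed modification has a small fixed chance of keeping the goal and lowering the temperature by a constant factor. Goal-preserving proposals raise the temperature on average, and never by more than a fixed factor. All other proposals, which may be arbitrary policies, conceal their damage for a delay dominated by a random variable of finite mean. A mistake of fixed size is possible at every step. If the discount factor exceeds a constant determined by the first two assumptions, then, with probability tending to one as the initial temperature tends to zero, the agent is near-optimal at all times and its loss decays exponentially.

For homogeneous proposals, an infinite mean delay makes corruption certain. If also the environment has an action gap, we find the exact critical discount factor. We do so for agents that count deliberation costs and, under a further condition on the proposals, for agents that do not.
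\end{abstract}

\section{Introduction}

An AI system that runs for a long time and takes part in its own development hands control to a long chain of successors. Each link of the chain is chosen by a fallible predecessor. We would like to know whether such a chain can keep serving the purpose for which its first member was built.

Omohundro~\cite{omohundro} argued that capable agents will try both to preserve their goals and to improve themselves. Everitt et al.~\cite{everitt} proved goal preservation for perfect optimizers. T\v{e}tek, Sklenka and Gaven\v{c}iak~\cite{tsg} showed that this theorem is fragile. An agent with discount factor $\gamma$ that starts within $\eps$ of the optimum may have a loss of order $\eps/\gamma^{t}$ at time $t$, until nothing is left to lose. They expected exponential divergence to persist in many realistic models unless the agent is corrected from outside, and they set the goal of finding models with meaningful guarantees. As directions they named stochastic errors, in particular the model of Ortega et al.~\cite{ortega}, and agents that are aware of their own limitations.

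We study agents of this kind and let self-modification act on their degree of rationality as well. This gives the agent a new way to deteriorate, and we assume that unguided changes make it worse on average. Under the conditions listed below, a sufficiently patient agent nevertheless improves exponentially fast. The improvement is quick enough that the risk of ever adopting a corrupted successor, summed over all time, is small.

Earlier work obtains guarantees in other ways. G\"odel machines~\cite{schmidhuber} and tiling agents~\cite{tiling} require a proof before each modification, and Lu~\cite{lu} controls false selections through a prescribed error budget. Moser et al.~\cite{moser} show that no computable test accepts exactly the true improvements, and that bounded tests permit drift. Condorelli~\cite{condorelli} treats reprogrammable agents that optimize exactly in finite games. Our agents have no proof checker and no prescribed schedule of error rates. Their error rate falls through their own noisy choices. Mistake probabilities chosen by the players appear in evolutionary game theory~\cite{vandamme}, where the question is equilibrium selection. We know of no earlier guarantee without a time limit for noisy discounting agents in the setting of~\cite{everitt,tsg}.

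\subsection{Summary of our results}

A \emph{sound} agent has the original goal and a temperature $\eps$, which measures the size of its errors. It chooses an action and a successor by softmax, relative to a prior that describes which modifications get proposed. Every other successor is a \emph{defect}. A defect may have any goal, belief or policy. Its \emph{latency} is, roughly, the number of steps before its damage shows.

\medskip\noindent\textbf{Informal result statements}

\medskip\noindent\emph{Patient agents stay aligned forever.} Suppose that a constant-factor reduction of the temperature is always proposed with probability at least $p$, and that sound proposals raise the temperature on average but by at most a bounded factor. Suppose also that latencies are dominated by a random variable $N$, and that something is at stake at every step. Fix $s\in(0,1)$. If the effective horizon $1/(1-\gamma)$ exceeds a polynomial in $1/p$, then the loss $L_t$ at time $t$ satisfies
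\[
\E\Big[\sup_{t\ge1}L_t\Big]=O\Big(\E\ln\big(1+(\eps/\gamma^{N})^{s}\big)\Big)
\]
as the initial temperature $\eps$ tends to zero (Theorem~\ref{thm:main}). Compared with the bound $\eps/\gamma^t$, the running time has been replaced by the latency of a single proposal. The right side tends to zero whenever $\E N<\infty$.

\medskip\noindent\emph{Finite mean latency is necessary.} If the latencies have infinite mean and the temperature can fall by at most a constant factor per step, the agent adopts a defect almost surely, however patient it is (Theorem~\ref{thm:latency}).

\medskip\noindent\emph{There is a critical discount factor.} Suppose that proposed temperature changes follow one fixed law and that the best action always leads by a fixed margin. We compute the discount factor at which certain failure gives way to indefinite improvement (Theorem~\ref{thm:threshold}). For agents that ignore deliberation costs this needs a further condition on the law. For example, if one third of the sound proposals halve the temperature and two thirds double it, the critical value for such agents is $4/5$.

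\medskip
The idea behind the guarantee is short. By~\cite{tsg}, each step multiplies the expected loss by at most $1/\gamma$. A random factor with mean close to one and a fixed amount of variability has a fractional moment below one. This is the classical mechanism of stabilization by multiplicative noise~\cite{khasminskii}, and the tail exponent in Theorem~\ref{thm:threshold} is of the Cram\'er--Kesten type~\cite{kesten}. Our work lies in showing that the loss cannot avoid this variability, for any admissible environment and any solution of the self-referential equations that define the agents.

\section{Assumptions and rationale}

From~\cite{tsg} we keep bounded utilities, exponential discounting, an infinite horizon, a dualistic agent, modification-independence and the absence of outside correction. As there, misalignment is measured by the value lost according to the original goal. The following assumptions are ours.

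\begin{enumerate}[(i)]
\item \emph{Errors are random.} Adversarial errors can install a delayed failure in the first step, so some restriction on the errors is unavoidable.
\item \emph{Agents anticipate.} A sound agent evaluates a successor by what that successor and its descendants will do, including their mistakes. The evaluation need not be exact (Corollary~\ref{cor:robust}).
\item \emph{Improvement stays possible.} It may be rarely proposed, but it is available at every temperature. This is our strongest idealization. With a floor on the temperature and a steady supply of defects, no permanent guarantee exists (Proposition~\ref{prop:needed}).
\item \emph{Unguided change is harmful.} The prior therefore does not do the improving for the agent. The proof also uses this assumption: the threat of future deterioration is what makes a nearly perfect agent care about its temperature.
\item \emph{Defects are arbitrary.} The prior may contain the delayed failures of~\cite{tsg} with every delay. We restrict only the tail of the latency. In particular, an exactly optimal policy is never proposed by luck. Adopting any defect counts as failure.
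\item \emph{Something is always at stake.} We assume nothing else about the environment in the main theorem. It need not be Markov or ergodic, and mistakes may be irreversible.
\end{enumerate}

\section{Preliminaries}

At each step the agent takes an action $a$ from a finite set $\mathcal A$ and receives a perception $o$ from a finite set $\mathcal E$. A \emph{history} $h$ is a finite sequence of such pairs. The perception has law $\rho(\cdot\mid ha)$, and $\E_o$ denotes expectation under this law. We fix a utility function $u$ from histories to $[0,1]$ and a discount factor $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. The optimal values and the \emph{gap} of an action are given by
\[
Q^*(ha)=\E_o[u(hao)+\gamma V^*(hao)],\qquad V^*(h)=\max_aQ^*(ha),\qquad g(h,a)=V^*(h)-Q^*(ha).
\]

\subsection{Self-modification model}

We use the policy modification model of~\cite{everitt,tsg} with randomized policies. There is a countable set $\mathcal P$ of \emph{names}. At history $h$, the agent named $z$ draws an \emph{option} $(a,z')\in\mathcal A\times\mathcal P$ from a distribution $\pi(\cdot\mid h,z)$. It performs $a$, and $z'$ is in control at the next step. Histories do not record names, so $u$ and $\rho$ are modification-independent.

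The \emph{loss} $L(h,z)$ is $V^*(h)$ minus the expected discounted utility that $z$ and its successors collect from $h$ on. Thus $0\le L(h,z)\le V^*(h)\le H$ and
\begin{equation}\label{eq:loss}
L(h,z)=\E_{(a,z')\sim\pi}\big[g(h,a)+\gamma\,\E_oL(hao,z')\big].
\end{equation}
Let $z_t$, $L_t$ and $g_t$ be the name in control, its loss and the gap of its action at step $t$. Iterating~\eqref{eq:loss} gives
\begin{equation}\label{eq:iterate}
L_1=\sum_{i<t}\gamma^{i-1}\E g_i+\gamma^{t-1}\E L_t .
\end{equation}
Hence $\E L_t\le\min(L_1/\gamma^{t-1},H)$. This is the deterioration bound of~\cite{tsg} in our notation. We write $\E[Y;G]$ for the expectation of $Y$ times the indicator of the event $G$.

\section{Definitions of self-improving softmax agents}

\subsection{Defective and sound agents}

Each name is either defective or sound. Defective names have arbitrary given policies and pass control only to defective names.

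\begin{definition}
The \emph{latency} of a defect $z'$ after $ha$ is the number $n\in[0,\infty]$ with $\E_oL(hao,z')=H\gamma^n$.
\end{definition}

For example, take the environment from the lower bound of~\cite{tsg}, with two actions that pay $1$ and $0$. A \emph{time bomb} with delay $n$ plays the good action $n$ times and the bad action ever after. Its latency is $n$.

A sound name $z$ has a \emph{temperature} $\eps(z)>0$ and, at each history, a \emph{prior} $\mu(\cdot\mid h,z)$ on options. The prior may depend on $z$, so the process that proposes modifications can itself be modified. When $h$ and $z$ are clear we write $\eps$, $\mu$ and $\pi$.

\begin{definition}\label{def:aware}
An \emph{assessment} is a function $D$ with $0\le D(h,z)\le V^*(h)$ that equals $L$ on defective names. It gives each option the cost
\[
X(a,z')=g(h,a)+\gamma\,\E_oD(hao,z'),
\]
and gives each sound name the policy
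\[
\pi(a,z')=\mu(a,z')\,e^{-X(a,z')/\eps}/Z,\qquad Z=\E_\mu e^{-X/\eps}.
\]
The resulting system of agents is \emph{self-aware} if, for all $h$ and all sound $z$,
\begin{equation}\label{eq:aware}
\E_\pi X\ \le\ D(h,z)\ \le\ -\eps\ln Z=\E_\pi X+\eps\,\mathrm{KL}(\pi\,\|\,\mu).
\end{equation}
The agents are \emph{realistic} if the first inequality is always an equality. They are \emph{free-energy} agents if the second always is.
\end{definition}

Note that $0\le X\le V^*(h)\le H$. Realistic agents have $D=L$ and care only about utility. They are the softmax version of the realistic agents of~\cite{everitt}, and they form a logit agent quantal response equilibrium~\cite{mckelvey}. Equations of this type can have several solutions~\cite{asadi}, and our results hold for all of them. Free-energy agents also count future deliberation costs, as in~\cite{ortega}. Both kinds exist for every choice of priors (Lemma~\ref{lem:exist}).

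\subsection{Conditions on proposals and on the environment}

For a sound successor $z'$ of $z$, write $M=\eps(z')/\eps(z)$. Fix $p,m\in(0,1)$, $R>1$, $b>0$, $\Delta>0$ and a finite random variable $N\ge0$. Each of the following conditions is required for all histories, sound names and actions $a$.
\begin{enumerate}[label=(A\arabic*)]
\item $\mu(\text{the action is }a,\ z'\text{ is sound},\ M\le m)\ge p$.
\item Every sound successor in the support of $\mu$ has $M\le R$, and $\E_\mu[M\mid a,\snd]\ge1+b$.
\item $\mu(z'\text{ is a defect of latency at least }x\mid a)\le\Prob(N\ge x)$ for all $x\ge0$.
\item $\max_{a'}g(h,a')\ge\Delta$.
\end{enumerate}
Runs start from a sound name. We write $\eps_t=\eps(z_t)$, and in statements about a whole run $\eps=\eps_1$. Given a level $\bar\eps$, the \emph{failure time} $\tau$ is the first $t$ at which $z_t$ is defective or $\eps_t>\bar\eps$.

\begin{definition}\label{def:hom}
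Let $\nu$ be a finitely supported law on $(0,\infty)$ with smallest value $m<1$, largest value $R$, and $\E_\nu\ln M>0$. Let $f\in(0,1]$. A self-aware system is \emph{homogeneous} if the following hold.
\begin{itemize}
\item Distinct sound names have distinct temperatures.
\item Every prior draws the action uniformly. Independently of the action, with probability $f$ it draws a sound successor with $M\sim\nu$. Otherwise it draws a defect, subject to (A3).
\item We have $|\mathcal A|\ge2$, and at every history all actions but one have gap at least $\Delta$.
\end{itemize}
The law $\nu$ is \emph{mild} if $\E_\nu[(M-1)e^{-M/R'}]\le0$, where $R'=\max(R-1,1)$.
\end{definition}

A homogeneous system satisfies (A1)--(A4) with $p=f\nu(m)/|\mathcal A|$ and $1+b=\E_\nu M$.

\section{Exposition of the results}

\subsection{Patient agents stay aligned forever}

\begin{theorem}\label{thm:main}
Fix $p,m,R,b$ and $s\in(0,1)$. There is $\gamma_0<1$, depending only on these five numbers, with the following property. For every $\gamma\in[\gamma_0,1)$, every $\Delta$ and every $N$ there are $\bar\eps>0$ and $B<\infty$ such that every self-aware system satisfying (A1)--(A4), started at a temperature $\eps\le\bar\eps$, has
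\begin{equation}\label{eq:main}
\Prob(\tau<\infty)\le B\,r(\eps),\qquad
\E\Big[\sup_tL_t\Big]\le B\,r(\eps),\qquad
\E\Big[\sum_{t<\tau}L_t\Big]\le B\eps^s,
\end{equation}
where $r(\eps)=\E\ln\big(1+(\eps/\gamma^N)^s\big)$. Almost surely on $\{\tau=\infty\}$, both $\eps_t$ and $L_t$ tend to zero exponentially fast. For fixed $m,R,b,s$, the horizon $1/(1-\gamma_0)$ is at most polynomial in $1/p$.
\end{theorem}

If $\E N<\infty$, then $r(\eps)\to0$ by dominated convergence. If $\E\gamma^{-sN}<\infty$, then $r(\eps)=O(\eps^s)$. The sum in~\eqref{eq:main} is not discounted. A run that never fails therefore makes only a finite total amount of error, even from the viewpoint of someone who weighs all times equally.

The guarantee tolerates errors of knowledge that are small compared with the agent's own temperature. These errors may be adversarial.

\begin{corollary}\label{cor:robust}
Suppose that each sound agent applies the softmax rule to costs that differ by at most $\eta\,\eps(z)$ from the true costs $g(h,a)+\gamma\E_oL(hao,z')$. If (A1)--(A4) hold and $e^{-2\eta}(1+b)>1$, the conclusions of Theorem~\ref{thm:main} hold with constants that also depend on $\eta$.
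\end{corollary}

\subsection{Finite mean latency, improvement and patience are needed}

An agent at temperature $\eps$ notices a defect only if its latency is below about $H\ln(1/\eps)$. Exponential improvement makes this range grow linearly in time. The total risk then behaves like $\sum_t\Prob(N\ge ct)$ for a constant $c$, which explains the role of the mean.

\begin{theorem}\label{thm:latency}
Consider a self-aware system in which all proposed sound successors have $M\ge m_0$, for some $m_0\in(0,1)$. Let $q>0$, and let $N'\ge0$ have infinite mean. Suppose that every prior satisfies
\[
\mu(a\text{ is optimal and }z'\text{ is a defect of latency at least }x)\ge q\,\Prob(N'\ge x)\qquad\text{for all }x\ge0.
\]
Then for every $\gamma$ and every initial temperature the agent becomes defective almost surely.
\end{theorem}

Together the two theorems give a dichotomy. Take a homogeneous system with $f<1$ and $\gamma\ge\gamma_0$ in the two-action environment, and let the defects be time bombs with delay distributed as $N$. If $\E N<\infty$, then $L_t\to0$ with probability tending to one as $\eps\to0$. If $\E N=\infty$, then almost surely $L_t=H$ from some time on. The second case includes every prior that gives delay $n$ a probability of order $n^{-2}$ or more. Priors based on description length do this when delays can be written in binary.

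\begin{proposition}\label{prop:needed}
Consider a self-aware system.
\begin{enumerate}[(a)]
\item If all temperatures are at least $\eps_{\min}>0$ and every prior gives defects probability at least $q>0$, then the agent becomes defective almost surely.
\item Assume (A1) and (A2), that $M\ge m_0>0$, and that always $\E_\mu[\ln M\mid a,\snd]\ge b$. There is $\gamma_1>0$, depending only on $p,m,m_0,R,b$, such that for $\gamma\le\gamma_1$ almost surely the agent becomes defective or $\eps_t\to\infty$ exponentially fast.
\end{enumerate}
\end{proposition}

\subsection{The critical discount factor}

For a homogeneous system and $\theta\ge0$, let $\nu_\theta(M)\propto e^{-\theta M}\nu(M)$, with expectation $\E_\theta$. Put
\[
\Lambda(\theta)=\ln(|\mathcal A|/f)-\ln\E_\nu e^{-\theta M}.
\]
The functions $\E_\theta M$ and $\E_\theta\ln M$ decrease strictly in $\theta$, to $m$ and $\ln m$. So there is a unique $\theta_c>0$ with $\E_{\theta_c}\ln M=0$. It is the strength of selection that just cancels the drift of the temperature. Since $\Lambda$ is concave with $\Lambda(0)>0$, the ratio $\Lambda(\theta)/\theta$ decreases strictly from $\infty$ to $m$. We can therefore define $\theta^*$ and $\gamma_c$ by
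\[
\begin{array}{lll}
\text{free-energy agents:}&\gamma\Lambda(\theta^*)=\theta^*,&\gamma_c=\theta_c/\Lambda(\theta_c);\\[3pt]
\text{realistic agents:}&\gamma\,\E_{\theta^*}M=1\quad(\theta^*=0\text{ if }\gamma\E_\nu M\le1),\quad&\gamma_c=1/\E_{\theta_c}M.
\end{array}
\]
In both cases $\theta^*-\theta_c$ has the sign of $\gamma-\gamma_c$. Also $\gamma_c\in(0,1)$, because $\Lambda(\theta_c)/\theta_c>\Lambda'(\theta_c)=\E_{\theta_c}M>1$ by concavity and Jensen's inequality.

\begin{theorem}\label{thm:threshold}
Consider a homogeneous system of free-energy agents, or of realistic agents with a mild law~$\nu$.
\begin{enumerate}[(a)]
\item Let $\gamma>\gamma_c$, and let $\alpha$ be the positive root of $\E_{\theta^*}M^\alpha=1$. For every $s\in(0,\min(\alpha,1))$, the bounds~\eqref{eq:main} and the exponential decay on $\{\tau=\infty\}$ hold with suitable $\bar\eps$ and $B$. If $f=1$, then for every fixed $x>0$,
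\[
\Prob\big(\sup_t\eps_t>x\big)=\eps^{\alpha+o(1)}\qquad\text{as }\eps\to0.
\]
\item Let $\gamma<\gamma_c$. For every sufficiently small $\bar\eps$ we have $\E\tau=O(\ln(1/\eps))$ as $\eps\to0$. Almost surely, the agent becomes defective or has $L_t\ge p\Delta/e$ infinitely often.
\end{enumerate}
\end{theorem}

For example, let $\nu$ be supported on $\{1/2,2\}$. Then $\nu_{\theta_c}$ is uniform on these two values. The law is mild when $1/3\le\nu(1/2)<1/2$, and realistic agents then have
\[
\gamma_c=\frac45,\qquad\alpha=\log_2\frac{4\gamma-2}{2-\gamma}.
\]
For free-energy agents, $\Lambda(\theta_c)=2\theta_c+\ln\frac{|\mathcal A|}{2f\nu(2)}>2\theta_c$. So $\gamma_c<1/2$, however rarely improvements are proposed.

The worst-case rate of~\cite{tsg} is still visible in these systems, even above the threshold.

\begin{proposition}\label{prop:transient}
In a homogeneous system of realistic agents with $f=1$ and $\gamma\E_\nu M>1$, we have $L_1=\Theta(\eps)$ and
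$\E L_t=(1-o(1))\,L_1/\gamma^{t-1}$ as $\eps\to0$, uniformly for $t\le\ln(1/\eps)/(2\ln R)$.
\end{proposition}

Thus the expected loss of a patient agent can at first grow as fast as~\eqref{eq:iterate} allows. The growth is carried by rare runs, and by Theorem~\ref{thm:main} it never takes the expected loss beyond $B\eps^s$.

\section{Future work}

\noindent\textbf{The threshold in general.} We have not treated $\gamma=\gamma_c$, and we have not found the exact threshold for realistic agents whose law is not mild. There the answer may depend on the solution of~\eqref{eq:aware}. The constant $\gamma_0$ from our general proof is much closer to one than the thresholds in the examples.

\smallskip\noindent\textbf{Diminishing returns.} Condition (A1) keeps $p$ fixed. It would be useful to know how fast $p$ may fall with the temperature, and which moment of the latency is then required.

\smallskip\noindent\textbf{Harmless changes of goal.} Beyond the small errors of Corollary~\ref{cor:robust}, we count every change of goal as a failure. If goals can never be copied that accurately, one would instead want to prove that they converge to a limit near the original.

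\section{Derivation of the results}

\subsection{Patient agents stay aligned forever}

We first show that the assessment is comparable to the temperature, with constants that stay bounded as $\gamma\to1$. We then build a potential whose $s$-th power contracts in expectation, and finally add up the risks of all steps. None of the arguments depends on the starting history.

\begin{lemma}\label{lem:exist}
Realistic and free-energy assessments exist. Every self-aware system has $L\le D$, with equality for realistic agents.
\end{lemma}
\begin{proof}
The assessments form a compact convex set in the product topology. We have $0\le\E_\pi X\le-\eps\ln Z\le V^*(h)$. So replacing $D$ on sound names by $\E_\pi X$, or by $-\eps\ln Z$, maps this set to itself. Both maps are continuous by dominated convergence, and the Schauder--Tychonoff theorem gives fixed points.

Let $S=\sup(L-D)_+$. Subtracting the first inequality of~\eqref{eq:aware} from~\eqref{eq:loss} gives $S\le\gamma S$, so $S=0$. For realistic agents the same argument applies to $\sup|L-D|$.
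\end{proof}

From now on put
\[
C=\frac{\ln(1/p)}{1-m},\qquad J(\eps)=\E\exp\big(-H\gamma^{N+1}/\eps\big).
\]
The function $J$ is increasing, and it tends to zero as $\eps\to0$.

\begin{lemma}\label{lem:upper}
Under (A1), every sound agent has $D\le C\eps$ and $Z\ge e^{-C}$.
\end{lemma}
\begin{proof}
Let $S$ be the supremum of $(D-C\eps)_+$ over all histories and sound names. The options with an optimal action, a sound successor and $M\le m$ have prior mass at least $p$ and cost at most $Cm\eps+\gamma S$. Hence
\[
D\le-\eps\ln Z\le\eps\ln(1/p)+Cm\eps+\gamma S=C\eps+\gamma S.
\]
So $S\le\gamma S$ and $S=0$. The display now gives both claims.
\end{proof}

We record three facts that hold under (A1)--(A4). By the lemma and (A2), proposed sound options satisfy
\begin{equation}\label{eq:Xsound}
g(h,a)\le X\le g(h,a)+\gamma CR\eps.
\end{equation}
A defect of latency $n$ costs at least $H\gamma^{n+1}$. So (A3) and the lemma give
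\begin{equation}\label{eq:defect}
\E_\mu[e^{-X/\eps};\text{defect}]\le J(\eps),\qquad\pi(\text{defect})\le e^CJ(\eps).
\end{equation}
If $\eps\ge H$, then $\pi\ge\mu/e$, since $X\le H$ and $Z\le1$. So (A1) and (A4) give
\begin{equation}\label{eq:hot}
D\ge L\ge\E_\pi g\ge p\Delta/e\qquad\text{when }\eps\ge H.
\end{equation}

The next lemma carries the loss in~\eqref{eq:hot} down to all small temperatures.

\begin{lemma}\label{lem:lower}
Assume (A1)--(A4) and $\gamma(1+b)\ge1+\beta$, where $\beta\in(0,1]$. Put
\[
K=1+CR,\qquad\delta=\min(\beta/8,\ CRe^{-K}),\qquad c=\delta/R.
\]
There is $\hat\eps>0$, depending only on $\beta$, $\gamma$ and the parameters of (A1)--(A4), such that every sound agent with $\eps\le\hat\eps$ has $D\ge c\eps$.
\end{lemma}
\begin{proof}
Let $\gamma'=\gamma(1-\delta)/(1+\delta)$. Then $\gamma'<1$ and $\gamma'(1+b)\ge(1+\beta)(1-2\delta)\ge1+\beta/2$. Choose $x_0>0$ with $\Prob(H\gamma^{N+1}\le x_0)\le\delta p$.

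\paragraph{One step.} Fix $h$ and a sound $z$. Let $\varphi\colon(0,R]\to[0,\min(\delta\eps,x_0)]$ be such that every proposed sound successor has assessment at least $\varphi(M)$ at every history. We claim that
\begin{equation}\label{eq:onestep}
D(h,z)\ge\gamma'\min_a\E_\mu[\varphi(M)\mid a,\snd].
\end{equation}
Write the right side as $T\eps$, so that $0\le T\le\delta$ and $T\eps\le x_0$. Let $k(x)=(x-T)e^{-x}$. We have $\E_\pi X-T\eps=(\eps/Z)\,\E_\mu k(X/\eps)$. By~\eqref{eq:aware} it is therefore enough to show that $\E_\mu[k(X/\eps)\mid a]\ge0$ for each $a$.

This is clear if $g(h,a)\ge\eps$. Otherwise, by~\eqref{eq:Xsound}, a sound option has $y\le X/\eps\le K$, where $y=\gamma\varphi(M)/\eps\le\delta$. The function $k$ rises and then falls, so its minimum on $[y,K]$ is at an endpoint. We have $k(y)\ge(1-\delta)y-T$ and $k(K)\ge(K-1)e^{-K}\ge\delta$. Hence $k(X/\eps)\ge(1-\delta)y-T$. Given $a$ and a sound successor, this has mean at least $(1+\delta)T-T=\delta T$. Given $a$, sound options have probability at least $p$, so they contribute at least $p\delta T$.

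For defects, $k(X/\eps)\ge-T$ always, and $k(X/\eps)\ge0$ unless $X\le x_0$. By (A3), defects contribute at least $-\delta pT$. This proves~\eqref{eq:onestep}.

\paragraph{A crude bound.} Let $c_0=\min\{c,\ x_0/(RH),\ p\Delta/(eRH)\}$. Let $S\ge0$ be the least number such that $D\ge c_0\min(\eps,RH)-S$ for all histories and sound names. For $\eps\ge H$, \eqref{eq:hot} gives $D\ge c_0RH$. For $\eps<H$, we may apply~\eqref{eq:onestep} with $\varphi(M)=(c_0M\eps-S)_+$. It gives
\[
D\ge\gamma'\big(c_0(1+b)\eps-S\big)\ge c_0\eps-\gamma'S.
\]
So $S\le\gamma'S$ and $S=0$.

\paragraph{Improving the constant.} Suppose that $D\ge c_j\eps$ whenever $\eps\le\ell_j$, where $c_j\le c$ and $\ell_j\le x_0/\delta$. By the crude bound this holds for $j=0$ with $\ell_0=\min(H,x_0/\delta)$. For $\eps\le\ell_j/R$, apply~\eqref{eq:onestep} with $\varphi(M)=c_jM\eps$ to get $D\ge(1+\beta/2)c_j\eps$. We may thus take $\ell_{j+1}=\ell_j/R$ and $c_{j+1}=\min(c,(1+\beta/2)c_j)$. After finitely many rounds $c_j=c$, and we set $\hat\eps=\ell_j$.
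\end{proof}

The next lemma is the core of the proof. If the assessment fluctuates, concavity makes its $s$-th power fall. If it does not, the agent is nearly indifferent among its options and follows the prior, so the temperature rises. The potential $D-\kappa\eps$ gains in both cases.

\begin{lemma}\label{lem:drift}
Assume (A1)--(A4) and let $s\in(0,1)$. There are $\gamma_0,\lambda\in(0,1)$ and $c,\kappa>0$, depending only on $p,m,R,b,s$, with the following property. For $\gamma\ge\gamma_0$ there is $\bar\eps\in(0,1]$, depending also on $\gamma,\Delta,N$, such that $\Phi=D-\kappa\eps$ satisfies $c\eps/2\le\Phi\le C\eps$ when $\eps\le R\bar\eps$, and
\begin{equation}\label{eq:drift}
\E\big[\Phi(hao,z')^s;\ z'\text{ sound}\big]\le\lambda\,\Phi(h,z)^s\qquad\text{when }\eps(z)\le\bar\eps.
\end{equation}
Here $(a,z')\sim\pi$ and $o\sim\rho(\cdot\mid ha)$.
\end{lemma}
\begin{proof}
Decreasing $b$ preserves (A2), so assume $b\le1$. Take $c$ from Lemma~\ref{lem:lower} with $\beta=b/2$, and set
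\begin{gather*}
K_1=2+2RCe^{CR},\qquad\sigma_0=\frac b{4K_1},\qquad v=\frac{s(1-s)\sigma_0^2}8,\\
\kappa=\frac{cv}4,\qquad\frac1{\gamma_0}-1=\min\Big(\frac v4,\frac{\kappa b}{4C}\Big).
\end{gather*}
For $\gamma\ge\gamma_0$ we have $\gamma\ge1-v/4\ge1-b/4$. Hence $\gamma(1+b)\ge1+b/2$ and Lemma~\ref{lem:lower} applies. Choose $\bar\eps\le\min(1,\hat\eps/R)$ with $2e^CJ(\bar\eps)\le b/4$. The bounds on $\Phi$ follow from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

Fix $h$ and $z$ with $\eps\le\bar\eps$, and let primes denote values at $(hao,z')$. Put $U=\gamma D'/D$ and $\sigma=\E|U-1|$. By~\eqref{eq:aware}, $\E g/D+\E U\le1$. Since $X-D=g+D\,\E_o(U-1)$, we obtain
\begin{equation}\label{eq:sigma}
\E U\le1,\qquad\E g\le\sigma D,\qquad\E|X-D|\le2\sigma D\le2\sigma C\eps.
\end{equation}

\paragraph{Case $\sigma>\sigma_0$.} As $\E U\le1$, we have $\E(1-U)_+\ge\sigma/2$. For $x\ge0$, Taylor's theorem gives
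\[
x^s\le1+s(x-1)-\tfrac12s(1-s)(1-x)_+^2.
\]
Hence $\E U^s\le1-v$. Moreover $\Phi'\le DU/\gamma$, while $\Phi\ge(1-\kappa/c)D=(1-v/4)D$. The left side of~\eqref{eq:drift} is therefore at most
\[
\frac{1-v}{(1-v/4)^{2s}}\,\Phi^s\le\frac{1-v}{1-v/2}\,\Phi^s.
\]

\paragraph{Case $\sigma\le\sigma_0$.} Let $G$ be the event that $z'$ is sound and $g(h,a)\le D$. Summing (A2) over the actions with $g(h,a)\le D$ gives $\E_\mu[M-1-b;G]\ge0$. Since $\mu$ is proportional to $\pi e^{(X-D)/\eps}$, this says that
\[
\E_\pi\big[(M-1-b)\,e^{(X-D)/\eps};G\big]\ge0.
\]
On $G$ we have $|M-1-b|\le R$, and $(X-D)/\eps\le CR$ by~\eqref{eq:Xsound}. Also $|e^x-1|\le e^{CR}|x|$ for $x\le CR$. With~\eqref{eq:sigma} we get
\[
\E_\pi[M-1-b;G]\ge-2RCe^{CR}\sigma.
\]
By Markov's inequality, \eqref{eq:sigma} and~\eqref{eq:defect}, $\pi(G)\ge1-\sigma-e^CJ(\eps)$. Consequently
\[
\E_\pi[M;\snd]\ge1+b-K_1\sigma-2e^CJ(\eps)\ge1+b/2.
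\]
It follows that
\[
\E[\Phi';\snd]\le\frac D\gamma-\kappa\eps\Big(1+\frac b2\Big)
\le\Phi+\Big(\frac1\gamma-1\Big)C\eps-\frac{\kappa b\eps}2
\le\Phi-\frac{\kappa b\eps}4\le\Big(1-\frac{\kappa b}{4C}\Big)\Phi.
\]
By Jensen's inequality, the left side of~\eqref{eq:drift} is at most $(1-\kappa b/(4C))^s\,\Phi^s$.

Let $\lambda$ be the larger of the factors found in the two cases.
\end{proof}

\begin{lemma}\label{lem:race}
Assume (A1)--(A4), and let $s,\lambda\in(0,1)$ and $\bar\eps\le1$. Suppose that a function $\Phi$ satisfies~\eqref{eq:drift}, and that $\Phi/\eps$ lies between two positive constants when $\eps\le R\bar\eps$. Then~\eqref{eq:main} holds, with $B$ depending only on those constants and on $s,\lambda,\bar\eps,C,\gamma$. Almost surely on $\{\tau=\infty\}$, $\eps_t$ and $L_t$ tend to zero exponentially fast.
\end{lemma}
\begin{proof}
Iterating~\eqref{eq:drift} and comparing $\Phi$ with the temperature gives a constant $B_1$ with
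\begin{equation}\label{eq:moment}
\E[\eps_t^s;\ \tau\ge t,\ z_t\text{ sound}]\le B_1\lambda^{t-1}\eps^s.
\end{equation}
For $t<\tau$ we have $L_t\le C\eps_t\le C\eps_t^s$. Summing~\eqref{eq:moment} gives the third bound in~\eqref{eq:main}. It also shows that $\sum_{t<\tau}\lambda^{-t/2}\eps_t^s$ has finite mean, which gives the exponential decay. By Markov's inequality and a union bound,
\[
\Prob(\tau<\infty,\ z_\tau\text{ sound})\le\frac{B_1}{1-\lambda}\,(\eps/\bar\eps)^s.
\]

By~\eqref{eq:defect}, the probability of failing through a defect is at most $e^C\sum_t\E[J(\eps_t);\tau>t]$. Fix a value $n$ of $N$ and put $y=(\eps/\gamma^n)^s$. We have $e^{-1/x}\le\min(1,x^s)$ for $x>0$. So~\eqref{eq:moment} gives
\[
\E\big[\exp(-H\gamma^{n+1}/\eps_t);\ \tau>t\big]\le B_2\min(1,\lambda^{t-1}y),\qquad B_2=\max\big(1,B_1(H\gamma)^{-s}\big).
\]
For $x\ge0$ we have $\ln(1+x)-\ln(1+\lambda x)\ge(1-\lambda)x/(1+x)\ge\frac12(1-\lambda)\min(1,x)$. Telescoping,
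\[
\sum_{t\ge1}\min(1,\lambda^{t-1}y)\le\frac{2\ln(1+y)}{1-\lambda}.
\]
Averaging over $N$ bounds the probability of failing through a defect by $2e^CB_2\,r(\eps)/(1-\lambda)$. As $\eps^s\le2\ln(1+\eps^s)\le2r(\eps)$, the first bound in~\eqref{eq:main} follows. The second follows from the other two, because $\sup_tL_t\le H\mathbf 1_{\{\tau<\infty\}}+\sum_{t<\tau}L_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:drift} and~\ref{lem:race}. For the last claim, note that (A4) forces $|\mathcal A|\ge2$, so $p\le1/2$ and $C\ge\ln2$. Since $e^{CR}=p^{-R/(1-m)}$, the numbers $C$, $K_1$ and $1/c$ are at most polynomial in $1/p$. The same then holds for $1/v$, $1/\kappa$ and $1/(1-\gamma_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Let $X$ be the true cost and $\tilde X$ the cost that the agent uses. Define a new prior $\tilde\mu\propto\mu\,e^{(X-\tilde X)/\eps}$. Then $\pi\propto\tilde\mu\,e^{-X/\eps}$, so by~\eqref{eq:loss} the agents are realistic for the priors $\tilde\mu$, with $D=L$. The density of $\tilde\mu$ with respect to $\mu$ lies in $[e^{-2\eta},e^{2\eta}]$, and this remains true after conditioning both on any event. Thus $\tilde\mu$ satisfies (A1) with $e^{-2\eta}p$ in place of $p$, and (A2) with $e^{-2\eta}(1+b)$ in place of $1+b$. It satisfies (A3) with the tail $\min(1,e^{2\eta}\Prob(N\ge x))$. This change of tail multiplies $r(\eps)$ by at most $e^{2\eta}$. Now apply Theorem~\ref{thm:main}.
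\end{proof}

\subsection{Finite mean latency, improvement and patience are needed}

\begin{proof}[Proof of Theorem~\ref{thm:latency}]
While the agent is sound, $\eps_t\ge\eps m_0^{t-1}$. Choose $\ell>0$ such that $H\gamma^{\ell t}\le\eps m_0^{t-1}$ for all $t\ge1$. At step $t$, an optimal action together with a defect of latency at least $\ell t$ costs at most $\eps_t$. As $Z\le1$, such options have $\pi\ge\mu/e$. The probability of remaining sound forever is therefore at most
\[
\prod_{t\ge1}\Big(1-\frac qe\,\Prob(N'\ge\ell t)\Big).
\]
This is zero, because $\E N'=\infty$ implies $\sum_t\Prob(N'\ge\ell t)=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
(a) Since $X\le H$ and $Z\le1$, every sound agent picks a defect with probability at least $qe^{-H/\eps_{\min}}$.

(b) Inequality~\eqref{eq:Xsound} uses only (A1) and (A2). By it, given $a$ and a sound successor, the density of $\pi$ with respect to $\mu$ lies in $[e^{-\gamma CR},e^{\gamma CR}]$. As $\ln M$ is bounded, $\E_\pi[\ln M\mid a,\snd]\ge b/2$ for all small enough $\gamma$. Let $\xi_t=\ln(\eps_{t+1}/\eps_t)$ if $z_{t+1}$ is sound, and $\xi_t=b/2$ otherwise. These variables are bounded and have conditional means at least $b/2$. The strong law for bounded martingale differences gives $\liminf_n n^{-1}\sum_{t\le n}\xi_t\ge b/2$ almost surely.
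\end{proof}

\subsection{The critical discount factor}

We show that at low temperature the agent chooses $M$ from $\nu_{\theta^*}$, whatever the history. For realistic agents the difficulty is that a softmax average is not monotone in the costs.

\begin{lemma}\label{lem:limit}
Under the assumptions of Theorem~\ref{thm:threshold}, $D/\eps\to\theta^*/\gamma$ as $\eps\to0$, uniformly in the history. For each $M$, the probability of choosing a sound successor with ratio $M$ tends uniformly to $\nu_{\theta^*}(M)$.
\end{lemma}
\begin{proof}
Options with a suboptimal action or a defect contribute at most $e^{-\Delta/\eps}+J(\eps)$ to $Z$. Since $xe^{-x}\le e^{-x/2}$, they contribute at most $e^{-\Delta/(2\eps)}+J(2\eps)$ to $\E_\mu[(X/\eps)e^{-X/\eps}]$. Both amounts tend to zero, while $Z\ge e^{-C}$. In particular, the second claim follows from the first.

Let $c_-\le c_+$ be the smallest and largest limit points of $D/\eps$ along sequences of histories and sound names with $\eps\to0$. They lie in $[0,C]$. Let $\bar c$ be either of them, and take a sequence along which $D/\eps\to\bar c$. Pass to a subsequence along which, for each $M$ in the support of $\nu$, the option with the optimal action and ratio $M$ has $X/\eps\to x(M)$. Then
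\begin{equation}\label{eq:box}
\gamma c_-M\le x(M)\le\gamma c_+M.
\end{equation}

\paragraph{Free-energy agents.} In the limit, $\bar c=\ln(|\mathcal A|/f)-\ln\E_\nu e^{-x(M)}$. By~\eqref{eq:box}, $c_+\le\Lambda(\gamma c_+)$ and $c_-\ge\Lambda(\gamma c_-)>0$. As $\Lambda(\theta)/\theta$ is strictly decreasing, $\gamma c_+\le\theta^*\le\gamma c_-$.

\paragraph{Realistic agents, upper bound.} Let $w(y)=ye^{-y}$. In the limit, $D=\E_\pi X$ becomes
\begin{equation}\label{eq:balance}
\E_\nu\,w\big(x(M)-\bar c\big)=0.
\end{equation}
The function $w$ is increasing and strictly concave on $(-\infty,1]$, and decreasing afterwards. So $\bar w(y)=w(\min(y,1))$ is nondecreasing, concave and at least $w$. Define
\[
F(\xi)=\E_\nu\,\bar w\big(\xi(\gamma M-1)\big),\qquad\xi\ge0.
\]
This function is strictly concave because $\gamma m<1$. It has $F(0)=0$ and $F'(0)=\gamma\E_\nu M-1$. Taking $\bar c=c_+$ in~\eqref{eq:balance} and using~\eqref{eq:box} gives $F(c_+)\ge0$. If $\gamma\E_\nu M\le1$, this forces $c_+=0$, as required.

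Assume now that $\gamma\E_\nu M>1$. Put $c^*=\theta^*/\gamma$ and $y=y(M)=c^*(\gamma M-1)$. Mildness says that $\E_{1/R'}M\le1<1/\gamma$, so $\theta^*<1/R'$. As $1<1/\gamma<R$, we get
\[
y=\theta^*(M-1/\gamma)\le(R-1)/R'\le1,\qquad c^*\le R/R'\le2.
\]
Therefore
\[
F(c^*)=\E_\nu w(y)=c^*e^{c^*}\,\E_\nu\big[(\gamma M-1)e^{-\theta^*M}\big]=0.
\]
By strict concavity $F$ is negative beyond $c^*$, so $c_+\le c^*$.

\paragraph{Realistic agents, lower bound.} Lemma~\ref{lem:lower} gives $c_->0$. Suppose that $c_-=\zeta c^*$ with $0<\zeta<1$, and put $d=(1-\zeta)c^*$. Take $\bar c=c_-$. By~\eqref{eq:box}, $x(M)-c_-$ lies in $[\zeta y,\,y+d]$. We claim that $w\ge\zeta w(y)$ on this interval, strictly if $y<0$. It suffices to check the endpoints.

At the left endpoint the claim follows from strict concavity and $w(0)=0$. If $y+d\le1$, then $w(y+d)\ge w(\zeta y)$. If $y+d>1$ and $y\le0$, then $w(y+d)>0\ge\zeta w(y)$. If $0<y\le1$, then
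\[
\frac{w(y+d)}{w(y)}=\Big(1+\frac dy\Big)e^{-d}\ge(1+d)e^{-d}\ge1-\frac de>\zeta.
\]
Here we used that $(1+d)e^{-d}$ has derivative at least $-1/e$, and that $c^*<e$. This proves the claim.

Since $y(m)<0$, averaging gives $\E_\nu w(x(M)-c_-)>\zeta F(c^*)=0$. This contradicts~\eqref{eq:balance}. Hence $c_-=c_+=c^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By~\eqref{eq:Xsound}, every sound agent chooses $M=R$ with probability at least $f\nu(R)e^{-CR}/|\mathcal A|$. So for fixed $\bar\eps$ and $x$:
\begin{itemize}
\item[$(\ast)$] from any temperature above $\bar\eps$, the temperature exceeds $x$ within a bounded number of steps with probability bounded away from zero.
\end{itemize}

(a) Here $\theta^*>\theta_c$, so $\E_{\theta^*}\ln M<0$. As $R>1$, the convex function $s\mapsto\E_{\theta^*}M^s$ takes the value one at a unique $\alpha>0$. It is below one on $(0,\alpha)$ and above one afterwards. Let $0<s<\alpha$. By Lemma~\ref{lem:limit}, for every small enough $\bar\eps$ we have $\E_\pi[M^s;\snd]\le\lambda<1$ at all temperatures up to $\bar\eps$. If also $s<1$, Lemma~\ref{lem:race} with $\Phi=\eps$ gives the first claim.

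Now let $f=1$. For $0<s<\alpha$ and small $\bar\eps\le x$, the process $\eps_{\min(t,\tau)}^s$ is a nonnegative supermartingale. Hence
\[
\Prob(\sup_t\eps_t>x)\le\Prob(\tau<\infty)\le(\eps/\bar\eps)^s.
\]
For $s>\alpha$ and small $\bar\eps$, the same process is a submartingale bounded by $(R\bar\eps)^s$. It tends to zero on $\{\tau=\infty\}$ by the first claim. Hence $\Prob(\tau<\infty)\ge(\eps/(R\bar\eps))^s$. By $(\ast)$, $\Prob(\sup_t\eps_t>x)$ is at least a constant multiple of this. Letting $s$ tend to $\alpha$ from both sides gives the exponent.

(b) Here $\omega=\E_{\theta^*}\ln M>0$. By Lemma~\ref{lem:limit}, for every small enough $\bar\eps$ we have $\E_\pi[\ln M;\snd]\ge\omega/2$ at all temperatures up to $\bar\eps$. Let $\xi_t=\ln(\eps_{t+1}/\eps_t)$ if $z_{t+1}$ is sound, and $\xi_t=0$ otherwise. For $\eps\le\bar\eps$ and every $n$,
\[
\frac\omega2\,\E[\min(\tau,n)-1]\le\E\sum_{t<\min(\tau,n)}\xi_t\le\ln(R\bar\eps/\eps).
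\]
This gives the bound on $\E\tau$. The argument applies from every history and every sound name with temperature at most $\bar\eps$. So, almost surely, a run that stays sound is above $\bar\eps$ infinitely often. By $(\ast)$ and the conditional Borel--Cantelli lemma, it is above $H$ infinitely often. At those times~\eqref{eq:hot} gives $L_t\ge p\Delta/e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transient}]
We have $D=L$, so Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $L_1=\Theta(\eps)$. In the stated range of times all temperatures are at most $\sqrt\eps$. Since $Z\ge e^{-C}$, each step has $\E g_i\le He^Ce^{-\Delta/\sqrt\eps}$. The sum in~\eqref{eq:iterate} is thus at most $H^2e^Ce^{-\Delta/\sqrt\eps}=o(\eps)$, and the claim follows.
\end{proof}

\end{document}
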